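# The AoI Threshold Structure of Optimal Transmission Scheduling for Any Number of Sensors and Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold structures are used to reduce the search for optimal sensor schedules in remote state estimation. In this paper, we study whether a sensor keeps a channel of at least the same quality when its age of information (AoI) grows, in a system with $N$ sensors and $M$ fading channels. Chen et al. stated this property for $N=2$, $M=1$, and asymptotically for $M=1$. First, we prove the asymptotic property for all $N$ and $M$. Under a stability condition, we make it uniform: a scheduled sensor is still scheduled after every AoI increase of at least $L$ slots, where the lag $L$ does not depend on the state. Its channel quality is also preserved in all such systems if and only if $M\le2$. Then, we prove the exact property for all $N$ and $M$ under a discount condition, whose simplest form is sharp for one channel. Finally, we show that the exact property holds for all static systems if and only if $N\le 2$, and for all fading systems only if $N=1$. In particular, the two-sensor theorem of Chen et al. needs an additional hypothesis.

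**Index Terms:** Remote state estimation, sensor scheduling, age of information, threshold structure.

## I. Introduction

In wireless networked control systems, many sensors report to a remote estimator over a few unreliable channels. Their scheduling is a Markov decision process (MDP) whose size grows exponentially with the number of sensors. Structural results are therefore valuable, both for dynamic programming and for deep reinforcement learning (DRL).

The most widely used structure is a threshold in each sensor's AoI. It was studied in [2] for sensors with different packet lengths, and in [3] for a single channel whose transmission outcomes are known in advance. In [4], it was stated for any number of sensors over static channels with an average cost, although [1] points out that the proof compares only part of the action space.

Chen et al. [1] considered fading channels with a discounted cost. They proved a threshold property in the channel states for all $N$ and $M$. For the AoI states, they stated an exact threshold property for $N=2$, $M=1$ [1, Theorem 2], and an unquantified asymptotic one for $M=1$ [1, Theorem 3]. The general case was left open, although their DRL algorithms rely on it.

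Later works obtained monotonicity of the Q-function [5], asymptotic convexity, and an asymptotic greedy structure for co-located devices [6]. The authors of [6] note that no general AoI threshold result is available. For one channel and a capped linear AoI cost, [7] compares reset benefits to show that a sufficiently old source is not passed over for a very young one. Our Theorem 1 also compares reset benefits, but it allows several channels, exponential costs, and arbitrary AoI states of the competing sensors.

In this paper, we determine the AoI threshold structure in the model of [1] for every $N$ and $M$. The main contributions are as follows.

- We prove the asymptotic threshold property for **all $N$ and $M$**, assuming only that the optimal cost is finite. Under a stability condition that covers the parameter ranges of the experiments in [1], we prove a **state-independent lag** (Theorems 1 and 2).
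- We prove the **exact** property for two sensors and one or two channels when the channels are static or fade proportionally. We also prove it for all $N$ and $M$ under a discount condition (Theorems 3 and 4).
- We give **matching counterexamples** (Theorem 5). They classify the system sizes for which the exact and the lagged properties always hold. One of them disproves [1, Theorem 2] as stated.

**Outline:** Section II describes the system. Section III formulates the problem and defines the threshold properties. Section IV proves the structural results, Section V gives the counterexamples, and Section VI concludes.

## II. System Model

We use the model of [1], with $N$ processes and $M\le N$ channels.

### A. Dynamic Processes and Local Estimation

Process $n$ and its measurement follow
$$\mathbf x_{n,t+1}=\mathbf A_n\mathbf x_{n,t}+\mathbf w_{n,t},\qquad \mathbf y_{n,t}=\mathbf C_n\mathbf x_{n,t}+\mathbf v_{n,t}.$$
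The noises are independent, white and Gaussian, with covariances $\mathbf W_n\succeq0$ and $\mathbf V_n\succ0$. The pair $(\mathbf A_n,\mathbf C_n)$ is observable, $(\mathbf A_n,\sqrt{\mathbf W_n})$ is controllable, and $\mathbf A_n$ has spectral radius $\rho_n>1$. Each sensor runs a steady-state Kalman filter, whose posterior error covariance is $\bar{\mathbf P}_n\succ0$ [9].

### B. Wireless Communications and Remote Estimation

The channel state $\mathbf H_t$ takes finitely many values, is i.i.d. over time, and is observed before scheduling. It determines the success probability $p_{n,m}$ of sensor $n$ on channel $m$. Let $p_{\min}$ be the smallest of these probabilities over all links and channel states. The channels are *static* if $\mathbf H_t$ is constant.

An action $\mathbf a=(a_1,\dots,a_N)$ assigns the $M$ channels to $M$ distinct sensors. We write $a_n=0$ if sensor $n$ is not scheduled, and set $p_{n,0}=0$. Given the channel state and the action, deliveries are independent. The AoI $\tau_n\in\mathbb N=\{1,2,\dots\}$ returns to $1$ after a delivery and otherwise increases by one.

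With $f_n(\mathbf X)=\mathbf A_n\mathbf X\mathbf A_n^\top+\mathbf W_n$, the remote mean-square error (MSE) at AoI $\tau$ is $c_n(\tau)=\operatorname{Tr}f_n^\tau(\bar{\mathbf P}_n)$. Its increments are
$$c_n(\tau+1)-c_n(\tau)=\operatorname{Tr}\big[\mathbf A_n^\tau\,(f_n(\bar{\mathbf P}_n)-\bar{\mathbf P}_n)\,(\mathbf A_n^\tau)^\top\big].\tag{1}$$

**Lemma 1.** Each $c_n$ is positive and strictly increasing. There are $\kappa,b>0$ such that, for all $n$, $\tau\ge1$ and $t\ge0$,
$$b\,\rho_n^{2t}\,c_n(\tau)\le c_n(\tau+t)\le\kappa\,c_n(\tau)\,c_n(1+t).\tag{2}$$

*Proof.* See Appendix A. ∎

## III. Problem Formulation and Threshold Structure

For a set $S$ of sensors, let $c_S(\boldsymbol\tau)=\sum_{n\in S}c_n(\tau_n)$. We write $c(\boldsymbol\tau)$ when $S$ contains all sensors.

**Problem 1.** Given $\gamma\in(0,1)$, find a policy that attains
$$J(\boldsymbol\tau)=\inf_\pi\ \mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tc(\boldsymbol\tau_t)\ \Big|\ \boldsymbol\tau_0=\boldsymbol\tau\Big].$$

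### A. MDP Formulation

Let $\boldsymbol\tau^+$ denote the next AoI vector. We define $Q$ and write the Bellman equation as
$$Q(\boldsymbol\tau,\mathbf H,\mathbf a)=\mathbb E[J(\boldsymbol\tau^+)\mid\boldsymbol\tau,\mathbf H,\mathbf a],\qquad J(\boldsymbol\tau)=c(\boldsymbol\tau)+\gamma\,\mathbb E_{\mathbf H}\min_{\mathbf a}Q(\boldsymbol\tau,\mathbf H,\mathbf a).$$
Thus $Q$ is the least expected cost with first action $\mathbf a$, when $\gamma^tc(\boldsymbol\tau_{t+1})$ is charged at the end of slot $t=0,1,\dots$.

We use the following facts about MDPs with nonnegative costs and finitely many actions [10, Ch. 9]. The Bellman equation holds, and value iteration from zero converges pointwise to $J$. A stationary policy is optimal among all randomized history-dependent policies if and only if it minimizes $Q$ at every state.

As in [1], the first assumption below is in force throughout. The second is used only where stated.

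**Assumption 1.** $J(\mathbf 1)<\infty$, where $\mathbf 1=(1,\dots,1)$.

**Assumption 2.** We have $p_{\min}>0$ and $J^\flat(\mathbf 1)<\infty$. Here $J^\flat$ is the optimal cost of the *worst-channel system*, which has the same sensors and one channel with success probabilities $\min_{1\le m\le M}p_{n,m}$.

For $M=1$, Assumption 2 adds only $p_{\min}>0$. For any $M$, both assumptions hold if $p_{\min}>0$ and
$$\gamma\,(1-p_{\min})\max_n\rho_n^2<1.\tag{3}$$
To see this, serve the sensors in turn on one channel, repeating each until it is delivered. Starting from $\mathbf 1$, an AoI above $k\ge N$ occurs only at times $t\ge k$, and only after $k$ slots with fewer than $N$ deliveries. That event has probability at most $k^N(1-p_{\min})^{k-N}$, so (3) makes the discounted cost finite. In the experiments of [1], the left side of (3) is below $0.38$.

### B. Threshold Structure of the Optimal Solution

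Let $\mathbf e_i$ be the $i$th unit vector.

**Definition 1 (AoI-State Threshold Property).** A policy $\pi$ has the threshold property with *lag* $L$ for sensor $i$ if
$$p_{i,\pi_i(\boldsymbol\tau+\ell\mathbf e_i,\mathbf H)}\ge p_{i,\pi_i(\boldsymbol\tau,\mathbf H)}\qquad\text{for all }\boldsymbol\tau,\ \mathbf H\text{ and }\ell\ge L.$$
The property is *exact* if $L=1$.

The exact property for all sensors is [1, Definition 2], with channel quality measured by success probability.

**Definition 2 (Envy).** Under action $\mathbf a$, sensor $i$ *envies* sensor $j$ if $p_{i,a_j}>p_{i,a_i}$.

When $p_{\min}>0$, every unscheduled sensor envies every scheduled one.

## IV. Threshold Structure of Optimal Policies

For an AoI vector $\mathbf x$, let $\mathbf x^{[j]}$ be $\mathbf x$ with its $j$th entry replaced by $1$. The *reset benefit* of sensor $j$ is $D_j(\mathbf x)=J(\mathbf x)-J(\mathbf x^{[j]})$. Let $q_i=\mathbb E[1-\max_mp_{i,m}]$. We first quantify the monotonicity in [1, Lemma 2].

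**Lemma 2.** We have $J(\mathbf x)\le\kappa J(\mathbf 1)c(\mathbf x)$. Moreover, with $\delta_t=c_i(x_i+\ell+t)-c_i(x_i+t)$ and $0^0=1$,
$$\sum_{t\ge0}(\gamma q_i)^t\delta_t\le J(\mathbf x+\ell\mathbf e_i)-J(\mathbf x)\le\sum_{t\ge0}\gamma^t\delta_t.\tag{4}$$
In particular, $D_i(\mathbf x)\ge c_i(x_i)-c_i(1)$.

*Proof.* See Appendix B. ∎

### A. Threshold Property With Bounded Lag

**Theorem 1 (Priority).** There is a constant $K\ge1$ such that, for every state $(\boldsymbol\tau,\mathbf H)$ and every optimal action $\mathbf a$, the following hold.

1. If $c_i(\tau_i)>Kc_j(\tau_j)$ for all $j\ne i$, then $p_{i,a_i}=\max_mp_{i,m}$.
2. Under Assumption 2, if $i$ envies $j$, then $c_i(\tau_i)\le Kc_j(\tau_j)$.

Since $c_i$ is unbounded, part 1 extends [1, Theorem 3] to every $M$. Part 2 says that a constant MSE ratio decides the priority between two sensors, whatever the states of the others.

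**Remark 1 (Analytical Challenges).** The benefit $D_j$ can be large even when $c_j$ is small, because resetting $j$ frees later slots for costly sensors. We must show that this indirect benefit is an arbitrarily small fraction of their costs. With several channels, the bound must also be independent of up to $M-1$ other sensors, whose costs may be far larger still. The next lemma achieves both.

Call a set $S$ of sensors *admissible* if it contains all sensors, or if Assumption 2 holds and $|S|\ge N-M+1$.

**Lemma 3.** For every $\varepsilon>0$ there is $B<\infty$ such that, for all admissible $S$, all $j\in S$ and all $\mathbf x$,
$$D_j(\mathbf x)\le B\,c_j(x_j)+\varepsilon\,c_S(\mathbf x).$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Let $\eta>0$ be a lower bound on all positive differences between success probabilities, including $p_{n,0}=0$. Let $\omega=\kappa\max_nc_n(2)$, so that $c_n(\tau+1)\le\omega c_n(\tau)$ by (2). Take $B$ from Lemma 3 with $\varepsilon=\eta/(2\omega N)$, and set
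$$K=\frac{2\max_nc_n(1)}{\min_nc_n(1)}+\frac{2\omega(B+\varepsilon)}{\eta}.$$

Suppose that $i$ envies $j$, and let $\mathbf a'$ exchange their assignments. Condition on the outcomes of all other sensors, which have the same law under $\mathbf a$ and $\mathbf a'$. Let $\mathbf x$ be the next AoI vector if neither $i$ nor $j$ is delivered. If sensor $i$ has success probability $p$, the conditional mean of $J(\boldsymbol\tau^+)$ is
$$J(\mathbf x^{[j]})-p\,D_i(\mathbf x^{[j]})+\mathbb E\,D_j(\boldsymbol\tau^+).$$
The exchange raises $p$ by at least $\eta$. Since $\mathbf a$ is optimal, $D_j\ge0$ and $\boldsymbol\tau^+\le\boldsymbol\tau+\mathbf 1$, Lemmas 2 and 3 give
$$\eta\,\big(c_i(\tau_i)-c_i(1)\big)\le\omega\,\big(Bc_j(\tau_j)+\varepsilon c_S(\boldsymbol\tau)\big)\tag{5}$$
for every admissible $S$ containing $j$. Suppose in addition that
$$c_n(\tau_n)\le c_i(\tau_i)\quad\text{for all }n\in S\setminus\{j\}.\tag{6}$$
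Then $c_S(\boldsymbol\tau)\le c_j(\tau_j)+Nc_i(\tau_i)$, and (5) yields $c_i(\tau_i)\le Kc_j(\tau_j)$.

For part 1, if $p_{i,a_i}$ is not maximal, then $i$ envies the holder $j$ of one of its best channels. Condition (6) holds with $S$ equal to all sensors, which gives a contradiction.

For part 2, let $S$ consist of $j$ and the $N-M$ unscheduled sensors. It suffices to treat a sensor $i$ of largest cost among those that envy $j$. All unscheduled sensors envy $j$, so (6) holds. ∎

**Theorem 2 (Bounded Lag).** Let Assumption 2 hold, and let $L_i$ be the least positive integer with $b\rho_i^{2L_i}>K^2$. Take any $\boldsymbol\tau$, $\mathbf H$ and $\ell\ge L_i$. Let $\mathbf a$ be optimal at $(\boldsymbol\tau,\mathbf H)$ and let $\mathbf a'$ be optimal at $(\boldsymbol\tau+\ell\mathbf e_i,\mathbf H)$.

1. For all $N$ and $M$, if $a_i\ne0$, then $a_i'\ne0$.
2. If $M\le2$, or if all sensors rank the channels in the same weak order in state $\mathbf H$, then $p_{i,a_i'}\ge p_{i,a_i}$.

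Hence, along any line in the direction $\mathbf e_i$, all switches between scheduling and not scheduling sensor $i$ occur within a window of length $L_i$. This length is the same for all AoI and channel states.

*Proof.* We may assume $a_i\neq0$. By (2),
$$c_i(\tau_i+\ell)>K^2c_i(\tau_i).$$
Therefore Theorem 1 excludes the following situation:

> (∗) Some sensor $j$ envies $i$ under $\mathbf a$, and $i$ envies $j$ under $\mathbf a'$.

Indeed, (∗) would give $c_i(\tau_i+\ell)\le Kc_j(\tau_j)\le K^2c_i(\tau_i)$.

Let $\mathcal M$ be a set of channels containing $a_i$, such that every sensor strictly prefers each channel in $\mathcal M$ to each channel outside it. Both actions place exactly $|\mathcal M|$ sensors in $\mathcal M$. If $a_i'\notin\mathcal M$, some $j\ne i$ has $a_j\notin\mathcal M$ and $a_j'\in\mathcal M$, which gives (∗). Hence $a_i'\in\mathcal M$.

Taking all channels as $\mathcal M$ proves part 1. Taking $\mathcal M=\{m:p_{i,m}\ge p_{i,a_i}\}$ proves part 2 for a common ranking, which includes $M=1$.

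Now let $M=2$ and suppose $p_{i,a_i'}<p_{i,a_i}$. By part 1, we may label the channels so that $a_i=1$ and $a_i'=2$. Let $j$ be the sensor with $a_j'=1$. Then $i$ envies $j$ under $\mathbf a'$, so $j$ does not envy $i$ under $\mathbf a$. This forces $a_j=2$ and $p_{j,2}\ge p_{j,1}$. Exchanging the channels in $\mathbf a'$ thus raises the success probability of $i$ and does not lower that of $j$. By Lemma 2, this strictly reduces $Q$, a contradiction. ∎

**Remark 2 (Generality).** Theorem 1 uses only positivity, monotonicity and the upper bound in (2). It therefore also holds for weighted AoI costs $c_n(\tau)=w_n\tau$. For these costs, Theorem 2 holds whenever $\tau_i+\ell>K^2\tau_i$. The constant $K$ from the proof is large, and we have not optimized it.

### B. Exact Threshold Property

*1) Two-sensor systems.* For $N=2$ and $M\in\{1,2\}$ there are two actions. Call a channel state *contested* if the two sensors strictly prefer different actions. In such a state, let action $n$ be the one that sensor $n$ prefers. Write the drop probability of sensor $n$ as $r_n(1-g_n)$ under action $n$ and as $r_n$ under the other action, where $0<g_n\le1$. For $M=1$, we have $r_n=1$ and $g_n=p_{n,1}$.

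**Theorem 3.** Let $N=2$. If $g_1/g_2$ has the same value in all contested channel states, then some optimal policy has the exact threshold property for both sensors. In particular, this holds for static channels.

The static case with $M=1$ is due to [1], and the proof below uses the two inequalities introduced there.

*Proof.* Let $\nabla F(x,z)=F(x+1,z)-F(x,z)$. Let $\mathcal F$ be the set of functions on $\mathbb N^2$ that satisfy, for all $x$ and $z\le z'$,
$$0\le\nabla F(x,z)\le\nabla F(x,z'),\qquad(g_2-g_1)\nabla F(x,z')\le g_2\nabla F(x,z),\tag{7}$$
together with the same conditions with the sensors exchanged.

The set $\mathcal F$ depends only on $g_1/g_2$. It is a convex cone, closed under shifts and pointwise limits, and it contains all nondecreasing functions of one coordinate. It is therefore closed under averaging over independent random resets of the coordinates to $1$.

In an uncontested state, one action is best for both sensors, and the Bellman step is such an average followed by a shift. In a contested state, first average over resets with probabilities $1-r_1$ and $1-r_2$, and call the result $F$. The two actions then have values
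$$F_1(x,z)=g_1F(1,z+1)+(1-g_1)F(x+1,z+1),$$
$$F_2(x,z)=g_2F(x+1,1)+(1-g_2)F(x+1,z+1).$$
We show that $F\in\mathcal F$ implies $\min(F_1,F_2)\in\mathcal F$. Fix $x$, let $d(z)=\nabla F(x+1,z)$, and put
$$u(z)=\nabla F_1=(1-g_1)d(z+1),\qquad v(z)=\nabla F_2=g_2d(1)+(1-g_2)d(z+1).$$
By (7), $u\le v$. Thus $\varphi=F_1-F_2$ is nonincreasing in $x$ and, by symmetry, nondecreasing in $z$. Considering the two signs of $\varphi$ gives
$$\nabla\min(F_1,F_2)=\min\{u+\max(\varphi,0),\ v\}.$$
This expression is nondecreasing in $z$ and lies between $u\ge0$ and $v$. The second condition in (7) is trivial if $g_2\le g_1$. Otherwise, it follows from
$$(g_2-g_1)v(z')\le(g_2-g_1)g_2\,d(z+1)+(1-g_2)g_2\,d(z+1)=g_2u(z).$$
The conditions with the sensors exchanged follow by symmetry.

Value iteration now gives $J\in\mathcal F$. In contested states, choose action 1 exactly when $\varphi\le0$. In the other states, choose a fixed action that is best for both sensors. This policy is optimal, and the monotonicity of $\varphi$ gives the threshold property. ∎

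*2) Multi-sensor-multi-channel systems.* Define
$$\alpha_i=\sup_{\tau\ge1}\frac{c_i(\tau+2)-c_i(\tau+1)}{c_i(\tau+1)-c_i(\tau)},\qquad\beta_i=\gamma\alpha_i.$$
By (1), $\alpha_i\le\|\mathbf A_i\|^2$, with equality for a scalar process. Let $\sigma_i$ be the largest ratio $(1-p)/(1-p')$ over all channel states and all $p>p'$ in $\{0,p_{i,1},\dots,p_{i,M}\}$. Set $\sigma_i=0$ if there is no such pair.

**Theorem 4.** For any $N$ and $M$, suppose that $\beta_i<1$ and
$$\sigma_i(1-\beta_iq_i)<1-\beta_i.\tag{8}$$
Then every optimal policy has the exact threshold property for sensor $i$. In particular, this holds if $\beta_i<1-\sigma_i$, and for $M=1$ it holds if $\beta_i<p_{\min}$.

Condition (8) involves no parameter of the other sensors. Discount conditions of a similar kind are known to guarantee indexability of restless bandits [8].

*Proof.* It suffices to take $\ell=1$. Let $\delta_t=c_i(\tau_i+2+t)-c_i(\tau_i+1+t)$, and let $\underline U$ and $\overline U$ be the lower and upper sums in (4). Both are positive and finite. The sequences $\delta_t/\alpha_i^t$ and $q_i^t$ are nonincreasing. Chebyshev's sum inequality with weights $(1-\beta_i)\beta_i^t$, followed by (8), gives
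$$\underline U\ge\frac{1-\beta_i}{1-\beta_iq_i}\,\overline U>\sigma_i\overline U.$$
Suppose that $\mathbf a$ is optimal at $\boldsymbol\tau$, that $\mathbf a'$ is optimal at $\boldsymbol\tau'=\boldsymbol\tau+\mathbf e_i$, and that they give sensor $i$ success probabilities $p>p'$. The extra unit of AoI survives only if sensor $i$ is not delivered. Omitting $\mathbf H$, we obtain from (4)
$$Q(\boldsymbol\tau',\mathbf a)-Q(\boldsymbol\tau,\mathbf a)\le(1-p)\overline U<(1-p')\underline U\le Q(\boldsymbol\tau',\mathbf a')-Q(\boldsymbol\tau,\mathbf a').$$
Adding $Q(\boldsymbol\tau,\mathbf a)\le Q(\boldsymbol\tau,\mathbf a')$ contradicts the optimality of $\mathbf a'$. ∎

## V. Counterexamples

We now show that the restrictions in Section IV cannot simply be dropped. Unlike the counterexample in [1, Remark 3], all systems below have the additive MSE cost.

**Theorem 5.** There are systems as in Section II, satisfying Assumptions 1 and 2, with the following properties.

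1. For every $N\ge2$ and $M\le N$, there is a system in which no optimal policy has the exact threshold property for sensor 1. For $N\ge3$, its channels can be static and $\gamma\in(0,1)$ can be arbitrary.
2. Fix $\gamma$, $p$ and a scalar process with $0<p<\gamma A_1^2<1$. For every $L$, this process is sensor 1 of a single-channel system with $p_{\min}=p$ and the following behavior. At some $(\boldsymbol\tau,\mathbf H)$ every optimal action schedules sensor 1, while at $(\boldsymbol\tau+\ell\mathbf e_1,\mathbf H)$, $1\le\ell\le L$, none does.
3. For every $N\ge M\ge3$, there is a static system of identical scalar processes in which no optimal policy has the threshold property for sensor 1 with any finite lag.

Part 2 shows that the bound $\beta_i<p_{\min}$ in Theorem 4 is sharp, and that the lag in Theorem 2 must depend on the system. Parts 1 and 3, together with Theorems 2 and 3, give the following classification.

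**Corollary 1.** Fix $M\le N$.

| Class of systems | Property of some optimal policy | Holds throughout the class if and only if |
|---|---|---|
| Static channels | Exact threshold | $N\le2$ |
| Fading channels | Exact threshold | $N=1$ |
| Static or fading, with Assumption 2 | Threshold with finite lag | $M\le2$ |

Adding a constant to a cost does not change the optimal actions, and we do so freely. The next lemma also lets us design examples with step costs.

**Lemma 4 (Realization).** Suppose that each $c_n$ is either nondecreasing and eventually constant, or the MSE of a process with $\gamma\rho_n^2<1$. Consider any difference $Q(\boldsymbol\tau,\mathbf H,\mathbf a)-Q(\boldsymbol\tau,\mathbf H,\mathbf a')$.

1. It is continuous in the success probabilities and in the distribution of the channel state.
2. Each eventually constant cost can be replaced by the MSE of a $d$-dimensional process with $\rho_n^2=2^{1/d}$, so that the difference converges to its original value as $d\to\infty$.

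*Proof.* See Appendix D. ∎

For $M=1$, we write $Q(n)$ for the value of scheduling sensor $n$ at the state under discussion.

### A. Two Sensors Over a Fading Channel

Let $\gamma=0.95$ and
$$\mathbf A_1=\begin{bmatrix}0&3\\1&0\end{bmatrix},\quad\mathbf C_1=[1\ \ 0],\quad\mathbf W_1=\operatorname{diag}(\tfrac19,0),\quad V_1=\tfrac{10}{81},$$
$$A_2=10,\quad C_2=1,\quad W_2=10^{-4},\quad V_2=1.01\times10^{-4}.$$
The Riccati equations give $\bar{\mathbf P}_1=\mathbf I/9$ and $\bar P_2=10^{-4}$. After subtracting $c_n(1)$, equation (1) gives
$$(c_1(1),\dots,c_1(5))=(0,1,10,19,100),\qquad(c_2(1),c_2(2),c_2(3))=(0,1,101).$$
Sensor 2 always has success probability $1$. Sensor 1 has success probability $0.8$ with probability $\epsilon$, and $1$ otherwise.

First let $\epsilon=0$ and $Z=1/(1-\gamma)$. Every slot ends with a cost of at least $1$, and alternation attains this cost from $(1,2)$ and from $(2,1)$. Hence $J(1,2)=J(2,1)=Z$, and
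$$J(x,1)=Z+c_1(x)-1,\qquad J(1,3)=Z+100.$$
For $x\le4$ we have $J(x+1,1)<J(1,3)$, and so
$$J(x,2)=Z+c_1(x)+\gamma\,(c_1(x+1)-1).$$
Consider the AoI state $(\tau,1)$ with $\tau\le3$, when the current success probability of sensor 1 is $0.8$. Then
$$Q(1)-Q(2)=0.8J(1,2)+0.2J(\tau+1,2)-J(\tau+1,1)=0.81-0.8\,c_1(\tau+1)+0.19\,c_1(\tau+2).$$
This equals $-3.58$ at $\tau=2$ and $4.61$ at $\tau=3$. Thus sensor 1 is scheduled at $(2,1)$ and is not scheduled at $(3,1)$.

The signs persist for small $\epsilon>0$, because the values of $J$ used above converge as $\epsilon\to0$. Failures cannot lower these values. For an upper bound, serve the sensors in turn, repeating each until it is delivered. With the appropriate first sensor, this attains the values above at $\epsilon=0$. An AoI above $k+4$ requires at most one delivery in $k$ slots, which has probability at most $k(0.2\epsilon)^{k-1}$. The costs grow as $O(100^k)$, so the expected cost per slot is bounded uniformly in time and in $\epsilon\le0.01$. Dominated convergence applies.

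**Remark 3.** This example contradicts [1, Theorem 2]. The induction in [1, Appendix B] holds the channel state fixed. Under fading, the coefficients in (7) change from one slot to the next, and the induction does not close.

### B. Three Sensors Over a Static Channel

Fix $\gamma\in(0,1)$. Sensors 2 and 3 always succeed, and sensor 1 fails with a small probability $q$. Let $\Lambda=\gamma^{-10}q^{-12}$ and
$$c_1(\tau)=\begin{cases}0,&\tau<D+7,\\2\gamma^{-6}q^{-3},&D+7\le\tau<D+12,\\2\gamma^{-10}q^{-5},&\tau\ge D+12,\end{cases}\qquad c_2(\tau)=\begin{cases}0,&\tau\le2,\\1,&\tau=3,\\\Lambda,&\tau\ge4,\end{cases}\qquad c_3(\tau)=\begin{cases}0,&\tau\le7,\\\Lambda,&\tau\ge8.\end{cases}$$
Choose $D$ so large that the discounted cost of sensor 1 after its first delivery is at most $q$ under every policy. We compare the states $(D,2,3)$ and $(D+1,2,3)$.

*Lower bounds.* Record the sensors that a deterministic policy schedules in slots $0,\dots,10$ when all transmissions of sensor 1 fail. If this word incurs $\Lambda$, the expected cost is at least $1/q$, which exceeds all bounds below for small $q$. Otherwise, sensor 2 is served by slot 1 and then with gaps of at most 3. Likewise, sensor 3 is served by slot 4 and then with gaps of at most 7.

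Let $n_t$ count the 1s in slots $0,\dots,t$. Sensor 1 is undelivered at the end of slot $t$ with probability $q^{n_t}$. We claim that
$$n_5\le3,\qquad\text{and}\qquad n_6\ge4\ \Longrightarrow\ \text{the word starts with 1 and }n_{10}\le5.\tag{9}$$
Slots $0,\dots,4$ contain two 2s and a 3, which gives the first claim. If $n_6\ge4$, these are the only 2s and the only 3 in slots $0,\dots,6$. The 2s must then be in slots 1 and 4, so slot 7 holds a 2. The 3 cannot be in slot 0, since slot 7 would then have to hold a 3. Thus the word starts with 1, and the 3 is in slot 2 or 3. Slots $7,\dots,10$ then contain two 2s and a 3, which proves (9).

At $(D,2,3)$, the cost at the end of slot 6 gives $Q(2),Q(3)\ge2$.

At $(D+1,2,3)$, scheduling sensor 1 costs $1$ at the end of slot 0 and at least $2/\gamma$ at the end of slot 5. By (9), it also costs at least $2$ at the end of slot 6 or of slot 10. Hence $Q(1)\ge3+2/\gamma$.

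*Upper bounds.* Use the words
$$1\,2\,1\,3\,2\,1\,1\,2\,1\,3\,2\,1\ \text{ from }(D,2,3),\qquad2\,1\,1\,2\,3\,1\,2\,1\,1\,2\,1\,3\ \text{ from }(D+1,2,3).$$
If the first transmission of sensor 1 succeeds, switch at once to $2,3,2,3,\dots$. Otherwise, finish the word and then switch. Neither plan incurs $\Lambda$, and the expected cost of sensor 2 after slot 0 is $O(q)$.

The first word has $n_6=4$ and $n_{11}=6$, so $Q(1)\le1+O(q)$ at $(D,2,3)$. The second has $n_5=n_6=3$, $n_7=4$ and $n_{10}=6$, so $Q(2)\le2+2/\gamma+O(q)$ at $(D+1,2,3)$. For small $q$, sensor 1 is therefore the unique optimal choice at the first state and is not optimal at the second.

*Proof of Theorem 5, part 1.* For $N=2$, start from Section V-A with $\epsilon=0$, holding $c_1$ constant from AoI 5 and $c_2$ constant from AoI 3. The calculation there is unchanged. For $N\ge3$, start from Section V-B.

Add sensors of zero cost and channels of zero success probability until the size is $(N,M)$. By monotonicity of $J$, giving channel 1 to an added sensor is never better than giving it to an original one. Thus $J$ is unchanged, and the strict comparisons persist.

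By Lemma 4, they also persist when we take a small $\epsilon>0$, move all success probabilities slightly into $(0,1)$, and then realize the costs by processes of large dimension $d$. For large $d$, condition (3) holds. Channel 1 is strictly best for sensor 1, and every optimal policy takes it away from sensor 1 when its AoI increases by one. ∎

### C. Sharpness of the Discount Condition

*Proof of Theorem 5, part 2.* Write $\alpha=A_1^2>1$, $\beta=\gamma\alpha$ and $\mu=(1-p)/(1-\beta)>1$. Choose $\theta$ with $\mu-1<\theta<\alpha(\mu-1)$. Let $s_T=\sum_{t=0}^T\beta^t$, and choose $T\ge2$ so large that
$$s_T>\mu,\qquad\alpha\big((1-p)s_T-1\big)>\theta.\tag{10}$$
Up to an additive constant, $c_1(\tau)$ is a positive multiple of $\alpha^\tau$. If undelivered at the end of slot $t$, sensor 1 thus incurs the discounted cost $y\beta^t$, where $y=c_1(\tau_1+1)$. Its total discounted cost after its first delivery is at most a constant $R$, since $\beta<1$. We take $\tau_1$, and hence $y$, large.

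Add the following sensors, all with success probability $1$.

- *Guards* $k_1,\dots,k_T$ have cost $0$ up to AoI $T+1$ and cost $\Lambda$ above it. Guard $k_r$ starts at AoI $T+1-r$. To avoid $\Lambda$, it must be served by slot $r$ and then with gaps of at most $T+1$.
- Sensor $z$ starts at AoI $1$. It has cost $0$ up to AoI $T+2$ and cost $\theta y\gamma^{-(T+1)}$ above it. If it is not served by slot $T+1$, it incurs the discounted cost $\theta y$ in that slot.

The constant $\Lambda$ is chosen last, so large that incurring it by slot $T+1$ exceeds every bound below. For now, sensor 1 has success probability $p$ in slot 0 and $1$ afterwards.

Scheduling sensor 1 and then repeating $(k_1,\dots,k_T,z)$ gives $Q(1)\le\mu y+R$. Now consider any other first action. If sensor 1 is not served by slot $T$, the cost is at least $s_Ty$. If it is served by slot $T$, then it and the guards fill slots $0,\dots,T$. The guard in slot 0 must then also take slot $T+1$, so $z$ is late and the cost is at least $(1+\theta)y$. For large $y$, sensor 1 is therefore the unique optimal choice.

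Next raise $\tau_1$ by $\ell\in\{1,\dots,L\}$, so that the cost scale of sensor 1 becomes $y'=\alpha^\ell y$. If sensor 1 takes slot 0, the guards fill slots $1,\dots,T$, so $Q(1)\ge(1-p)s_Ty'$. The schedule $k_1,1,k_2,\dots,k_T$, followed by repetitions of $(k_1,z,k_2,\dots,k_T)$, gives $Q(k_1)\le y'+\theta y+R$. By (10), $Q(k_1)<Q(1)$ for large $y$.

By Lemma 4, these finitely many strict comparisons persist when the channel state with success probability $p$ has small positive probability and the added costs are realized by processes. For large $d$, all processes have $\gamma\rho_n^2<1$, so (3) holds. ∎

### D. Unbounded Lag With Three or More Channels

*Proof of Theorem 5, part 3.* Let $\gamma=1/4$. Take identical scalar processes with $A^2=2$, scaled so that $c_n(\tau)=2^\tau$ up to an additive constant. The drop probabilities of sensors 1, 2, 3 (rows) on channels 1, 2, 3 (columns) are
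$$\begin{bmatrix}0&0.5&0.51\\0&0.41&0.9\\0&0.9&0.8\end{bmatrix}.$$
All other links have drop probability $0.9$. Condition (3) holds.

Let $\tau_2=2k+1$, $\tau_3=2k$, and $\tau_n=1$ for $n>3$. Put $y=2^{\tau_1+1}$ and $Y=2^{2k+1}$. If undelivered at the end of slot $t$, sensors 1, 2 and 3 incur the discounted costs $2^{-t}y$, $2^{-t}\cdot2Y$ and $2^{-t}Y$. All other costs total $O(1)$, uniformly in $k$ and in the policy.

Consider first actions with $(a_1,a_2,a_3)=(2,1,3)$ or $(3,2,1)$. At most one of sensors 2 and 3 remains after slot 0. If one remains, give it channel 1 and give sensor 1 channel 2 in slot 1. Give sensor 1 channel 1 as soon as both are delivered. This yields
$$Q(2,1,3)\le0.8Y+0.5\,y\,(1+0.8/4)+O(1)=0.8Y+0.6y+O(1),\tag{11}$$
$$Q(3,2,1)\le0.82Y+0.51\,y\,(1+0.41/4)+O(1).\tag{12}$$

Let $\tau_1=k$, so that $y\to\infty$ and $y=o(Y)$ as $k\to\infty$. An action with $(a_2,a_3)\ne(1,3)$ costs at least $0.82Y$. An action with $(a_2,a_3)=(1,3)$ and $a_1\ne2$ costs at least $0.8Y+0.9y$. By (11), for large $k$ every optimal action gives sensor 1 channel 2, with success probability $0.5$.

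Let $\tau_1=2k$, so that $y=Y$. For large $k$, the bound (12) is below $1.39Y$. The actions with $a_1\in\{1,2\}$ cost more:

- If $a_1=1$, the cost is at least $0.82Y+0.8Y$.
- If $a_1=2$ and $a_2\ne1$, the cost is at least $1.8Y$.
- If $a_1=2$ and $a_2=1$, slot 0 costs at least $1.3Y$. With probability at least $0.4$, sensors 1 and 3 both remain, and one of them misses channel 1 in slot 1. This adds at least $0.4\cdot0.5\cdot Y/2=0.1Y$.

Every optimal action therefore gives sensor 1 success probability at most $0.49$. The AoI increase $k$ is arbitrarily large. ∎

## VI. Conclusion

We have determined for which numbers of sensors and channels the AoI threshold property always holds. The exact property already fails for two sensors with fading and for three sensors without it, but it holds at every size under a discount condition. The asymptotic property holds at every size. Under a stability condition, a scheduled sensor remains scheduled beyond a state-independent lag, and for $M\le2$ its channel quality is preserved as well.

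For learning algorithms, this means that imposing the exact property as a hard constraint can exclude every optimal policy, whereas the priority rule of Theorem 1 excludes none. Open questions include the best value of $K$, the average-cost versions of these results, and the exact property for scalar processes on one static channel.

## Appendix A: Proof of Lemma 1

We drop the index $n$. Let $\lambda>0$ be the smallest eigenvalue of $\bar{\mathbf P}$. Then $c(t)\ge\lambda\|\mathbf A^t\|^2\ge\lambda\rho^{2t}$ for $t\ge0$, so $c$ is positive and unbounded.

Since $f(\bar{\mathbf P})\succeq\bar{\mathbf P}$, the increments (1) are nonnegative. If one of them vanished, all later ones would vanish and $c$ would be bounded. Hence they are positive.

From $f^{\tau+t}(\bar{\mathbf P})=\mathbf A^tf^\tau(\bar{\mathbf P})(\mathbf A^t)^\top+f^t(\mathbf 0)$ we obtain
$$c(\tau+t)\le\|\mathbf A^t\|^2c(\tau)+c(t)\le(2/\lambda)\,c(\tau)\,c(t),$$
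which gives the upper bound in (2).

By the Jordan form, there is $s\ge0$ such that $\|\mathbf A^\tau\|^2$ is within constant factors of $\tau^s\rho^{2\tau}$ for $\tau\ge1$. The same holds for $c(\tau)$, because $\rho>1$ and
$$\lambda\|\mathbf A^\tau\|^2\le c(\tau)\le\|\mathbf A^\tau\|^2\operatorname{Tr}\bar{\mathbf P}+\sum_{k<\tau}\|\mathbf A^k\|^2\operatorname{Tr}\mathbf W.$$
This gives the lower bound in (2). ∎

## Appendix B: Proof of Lemma 2

A policy for one initial AoI vector is a rule based on the observed channel states and delivery outcomes. It can therefore be run from any other initial vector. With the same outcomes, the AoI of a sensor agrees in the two runs from its first delivery on.

Run the optimal policy for $\mathbf 1$ from $\mathbf x$. Before its first delivery, sensor $n$ costs $c_n(x_n+t)\le\kappa c_n(x_n)c_n(1+t)$. Afterwards the costs agree, and $\kappa c_n(x_n)\ge1$ by (2) with $t=0$. Thus the cost of sensor $n$ grows by a factor of at most $\kappa c_n(x_n)$, which proves the first claim.

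Now run one policy from both $\mathbf x$ and $\mathbf x+\ell\mathbf e_i$. The expected costs differ by
$$\sum_{t\ge0}\gamma^t\delta_t\Pr(\text{sensor }i\text{ is not delivered in slots }0,\dots,t-1).$$
Each probability lies between $q_i^t$ and $1$. The optimal policy for $\mathbf x$ gives the upper bound in (4), and the optimal policy for $\mathbf x+\ell\mathbf e_i$ gives the lower bound. Keeping only the term $t=0$ gives the bound on $D_i$. ∎

## Appendix C: Proof of Lemma 3

Fix a stationary optimal policy $\pi$. Let $G_S(\mathbf x)$ be the part of $J(\mathbf x)$ incurred by the sensors in $S$ under $\pi$. Let $\Gamma=\max\{2,\kappa J(\mathbf 1),\kappa J^\flat(\mathbf 1)\}$, omitting the last entry if Assumption 2 does not hold.

**Step 1: Isolating $S$.** We show that, if $\mathbf x'$ and $\mathbf x$ agree outside $S$, then
$$J(\mathbf x')\le J(\mathbf x)-G_S(\mathbf x)+\Gamma c_S(\mathbf x').\tag{13}$$
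If $S$ contains all sensors, this follows from Lemma 2. Otherwise, we control the system from $\mathbf x'$ using two simulations, both driven by the true channel states.

The first simulation runs $\pi$ from $\mathbf x$. Each sensor outside $S$ receives the assignment it has in this simulation, and its true outcome is fed back. The simulated outcomes of sensors in $S$ are drawn privately with the correct probabilities. The sensors outside $S$ then incur exactly $J(\mathbf x)-G_S(\mathbf x)$. There are at most $M-1$ of them, so in every slot they leave some channel $m$ unused.

The second simulation runs an optimal policy of the worst-channel system from $\mathbf 1$. When it selects $n\in S$, that sensor transmits on channel $m$. A true delivery is reported to the simulation with probability $\min_{1\le m'\le M}p_{n,m'}/p_{n,m}$. When it selects $n\notin S$, the outcome is drawn privately. Any remaining channels go to other sensors in $S$. There are enough of them, because the first simulation assigns all the unused channels to distinct sensors in $S$.

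Both simulations have the correct laws. Every delivery of a sensor $n\in S$ in the second simulation is a true delivery. As in Appendix B, the true cost of $n$ is at most $\kappa c_n(x_n')$ times its simulated cost. The sensors in $S$ thus incur at most $\kappa J^\flat(\mathbf 1)c_S(\mathbf x')$, which proves (13).

**Step 2: Geometric decay under $\pi$.** Taking $\mathbf x'=\mathbf x$ in (13) gives $G_S\le\Gamma c_S$. Along a trajectory of $\pi$, put $u_t=\gamma^t\,\mathbb E\,c_S(\boldsymbol\tau_t)$ and $U_t=\sum_{s\ge t}u_s$. By stationarity,
$$U_t=\gamma^t\,\mathbb E\,G_S(\boldsymbol\tau_t)\le\Gamma u_t.$$
Hence $U_{t+1}=U_t-u_t\le(1-1/\Gamma)U_t$, and
$$\gamma^t\,\mathbb E\,c_S(\boldsymbol\tau_t)\le\Gamma(1-1/\Gamma)^tc_S(\boldsymbol\tau_0).\tag{14}$$

**Step 3: Bounding the reset benefit.** Let $\boldsymbol\tau_t$ be the trajectory of $\pi$ from $\mathbf x^{[j]}$. Starting from $\mathbf x$, copy its actions for $T$ slots and then act optimally. Call the resulting trajectory $\boldsymbol\tau_t'$. Up to time $T$, the two differ only in coordinate $j$, and $\tau'_{j,t}\le x_j+t$. By (13),
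$$J(\boldsymbol\tau_T')-J(\boldsymbol\tau_T)\le\Gamma c_S(\boldsymbol\tau_T')\le\Gamma\big(c_j(x_j+T)+c_S(\boldsymbol\tau_T)\big).$$
Using (2) and (14), we conclude that
$$\begin{aligned}D_j(\mathbf x)&\le\sum_{t<T}\gamma^tc_j(x_j+t)+\gamma^T\Gamma\big(c_j(x_j+T)+\mathbb E\,c_S(\boldsymbol\tau_T)\big)\\&\le\kappa(T+\Gamma)\,c_j(T+1)\,c_j(x_j)+\Gamma^2(1-1/\Gamma)^Tc_S(\mathbf x).\end{aligned}$$
Choose $T$ with $\Gamma^2(1-1/\Gamma)^T\le\varepsilon$, and set $B=\kappa(T+\Gamma)\max_nc_n(T+1)$. ∎

## Appendix D: Proof of Lemma 4

Under every policy, each AoI at time $t$ is at most $\max_n\tau_n+t$. The discounted cost after time $T$ therefore tends to zero as $T\to\infty$, uniformly over policies and channel parameters. Finite-horizon optimal costs are continuous in the channel parameters and in the finitely many cost values they involve. This proves part 1.

For part 2, let $c$ be nondecreasing and eventually constant. Define
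$$\delta_\tau=c(\tau+1)-c(\tau)+d^{-2},\qquad1\le\tau\le d,$$
and extend this sequence to all $\tau\ge0$ by $\delta_{\tau+d}=2\delta_\tau$. On $\mathbb R^d$, with basis $\mathbf e_0,\dots,\mathbf e_{d-1}$, set
$$\mathbf A\mathbf e_k=\sqrt{\delta_{k+1}/\delta_k}\ \mathbf e_{(k+1)\bmod d},\qquad\mathbf C=\mathbf e_0^\top,\qquad\mathbf W=w\,\mathbf e_0\mathbf e_0^\top,\qquad V=w.$$
This process is observable and controllable. It satisfies $\mathbf A^d=\sqrt2\,\mathbf I$ and $\|\mathbf A^\tau\mathbf e_0\|^2=\delta_\tau/\delta_0$.

The Riccati recursion started at zero stays diagonal, and the measurement update changes only entry $(0,0)$. Hence $f(\bar{\mathbf P})-\bar{\mathbf P}$ is a positive multiple of $\mathbf e_0\mathbf e_0^\top$, proportional to $w$. Choose $w$ so that this multiple is $\delta_0$. By (1), the MSE $\hat c$ of the process has increments exactly $\delta_\tau$.

Consequently, $\hat c(\tau)-\hat c(1)\to c(\tau)-c(1)$ for each $\tau$ as $d\to\infty$, and
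$$0\le\hat c(\tau)-\hat c(1)\le2\,\big(\sup c-c(1)+1\big)\,2^{\tau/d}.$$
Fix $d_0$ with $\gamma2^{1/d_0}<1$. The discounted tails are then uniformly small for $d\ge d_0$, and the finite-horizon argument of part 1 applies. ∎
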